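\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,natbib,hyperref}
\usepackage[title]{appendix}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Statistical Independence and Lossless Innovations---Wiener's Problem up to Zero Entropy for Series of Finite Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brockwell transform turns a stationary time series into i.i.d.\ uniform residuals. When the past is infinite, these residuals can hide dependence, and Wiener's conjecture that suitable residuals determine every purely nondeterministic series is known to be false. We prove that the conjecture holds up to zero entropy whenever the present has a non-atomic law given the past and finite mutual information with it: after a past-dependent reordering of the state space, the series has entropy rate zero given its residuals. The series is then a causal function of the residuals and an arbitrarily sparse binary sequence. If it is also purely nondeterministic, every jointly stationary series that is independent of the residuals is independent of it. Atoms are handled by adjoining uniform randomizers. We characterize the non-atomic series that admit such residuals, and show that neither conditional densities nor $1$-dependence can replace finite information. Finally, we construct one explicit order of $[0,1]$ for which the residuals determine the series exactly, simultaneously for all finite-order Markov chains whose transition densities are positive and $C^2$ on the closed cube.
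\end{abstract}

\section{Introduction}

A common way to obtain a distribution-free test of independence is to standardize each variable first. For a random variable $W$ with distribution function $F$ and an independent uniform randomizer $U$, the transform of \citet{brockwell} is
\begin{equation}\label{eq:bt}
(1-U)F(W-)+UF(W).
\end{equation}
Such a test relies on the fact that independence of the transforms implies independence of the variables. \citet{cai} use this fact, and \citet{wang} proves it for a large class of non-uniform randomizers by an induction along the atoms of $F$. For uniform randomizers, the quantile function inverts the transform \citep{rusch}. \citet{covington} extend this inversion to sequences in ordered Borel spaces, provided that every index has finitely many predecessors.

A principal use of the transform is for time series. Applying \eqref{eq:bt} to $X_n$, with $F$ the conditional distribution function given the past, produces i.i.d.\ uniform \emph{Brockwell residuals} $Z_n$. Tests that compare the residuals of two series go back to \citet{haugh}, and \citet{ghoudi} base such tests on \eqref{eq:bt}. A stationary series, however, has no first index at which an induction could start, and the implication can fail.

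For an example, write $\{x\}$ for the fractional part and consider the stationary Markov chain
\[
X_n=\{2X_{n-1}\}+\varepsilon_n
\]
with standard normal errors. Its residuals are $Z_n=\Phi(\varepsilon_n)$. The stationary law of $W_n=\{X_n\}$ is uniform, and each map $w\mapsto\{2w+\varepsilon_n\}$ preserves this law. Since $W_{-m}$ is independent of all later errors, for every $m$, each $W_n$ is uniform given the whole sequence $Z$. Given $Z$, the bit $Y_n=\lfloor 2W_n\rfloor$ is therefore fair and independent of $W_{n+1}$, hence of all later bits. Thus $Y\ind Z$, although $Y_n$ is a function of $X_n$.

We ask whether better residuals exist. Call a stationary series $X$ \emph{non-atomic} if the conditional law of $X_0$ given its past $X_{<0}$ almost surely has no atoms, and \emph{purely nondeterministic} if $\bigcap_n\sigma(X_{\le n})$ is trivial. An \emph{innovation} of $X$ is a series $Z_n=\zeta(X_n,X_{n-1},\dots)$ such that
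\begin{equation}\label{eq:inn}
Z_0\text{ is uniform on }(0,1),\qquad Z_0\ind X_{<0},\qquad (X_{<0},Z_0)\text{ determines }X_0 .
\end{equation}
The Brockwell residuals of a non-atomic series form an innovation. Conversely, every innovation consists of Brockwell residuals for a past-dependent order of the state space, namely the order by the value of $\zeta(\,\cdot\,,X_{n-1},\dots)$. We call an innovation
\begin{itemize}
\item \emph{lossless} if the conditional entropy rate $h(X\mid Z)$ is zero;
\item \emph{faithful} if $Z\ind Y$ implies $X\ind Y$ for every $Y$ that is jointly stationary with $X$, possibly on a larger probability space.
\end{itemize}
Faithfulness says that $X$ is a confined extension of $Z$ in the sense of \citet{benzoni}.

Both properties hold if $Z$ determines $X$. \citet{wiener}, following work with Kallianpur, conjectured that a purely nondeterministic series can be recovered causally from such a sequence. This would be a nonlinear Wold decomposition, and it motivates the innovations autoencoders of \citet{tong}. \citet{ros59} showed that Wiener's construction can fail. Representations as one-sided functions of i.i.d.\ variables exist for Markov chains under conditions of Doeblin type \citep{hanson}. In general, however, no choice of $Z$ works \citep{ros09}, since the process of \citet{kalikow} is not a stationary function of any i.i.d.\ sequence.

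The closest general positive result known to us is the theorem of \citet{sinai}, by which an ergodic finite-valued series has a causal i.i.d.\ coding with the same entropy rate. That coding need not satisfy \eqref{eq:inn}. Moreover, a non-atomic series has infinite entropy rate, so equality of the rates says nothing about what is lost, as the example shows.

Our main result is that \emph{every non-atomic stationary series with}
\begin{equation}\label{eq:fi}
I(X_0;X_{<0})<\infty
\end{equation}
\emph{has a lossless innovation, and this innovation is faithful if the series is purely nondeterministic.} No Markov property, smoothness or mixing rate is assumed. We refer to \eqref{eq:fi} as \emph{finite information}. For a real series of finite variance, it holds as soon as the conditional differential entropy of $X_0$ given the past exceeds $-\infty$. It also holds for countably valued series with $H(X_0)<\infty$, which become non-atomic when the randomizers are adjoined. In particular, the result covers Kalikow's process.

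Throughout, a \emph{series} is a stationary sequence indexed by $\mathbb{Z}$ with values in a standard Borel space, and series that appear together are jointly stationary. We write $X_1^n=(X_1,\dots,X_n)$. The phrases ``is a function of'' and ``determines'' refer to Borel functions and hold almost surely. A \emph{coding} of $X$ is a series $R_n=\varphi((X_{n+i})_{i\in\mathbb{Z}})$. It is \emph{causal} if $R_0$ is a function of $X_{\le0}$, and \emph{finite} if $R_0$ takes finitely many values. Each state space carries a fixed Borel embedding into $\{0,1\}^{\mathbb{N}}$, which for $(0,1)$ is the binary expansion. Its coordinates are called \emph{digits}, and $[x]_k$ denotes the first $k$ digits of $x$, taken coordinatewise for sequences. Logarithms are natural.

\subsection{Roadmap and Sketches of Proofs}

Theorem~\ref{thm:main} characterizes the non-atomic series that have a lossless innovation and shows that \eqref{eq:fi} suffices. Corollaries~\ref{cor:one} and~\ref{cor:two} draw the consequences for independence, the second allowing arbitrary atoms. Theorem~\ref{thm:order} gives an explicit order for which Wiener's conjecture holds exactly on a class of smooth Markov chains. Theorem~\ref{thm:sharp} gives two counterexamples in the absence of \eqref{eq:fi}. The main argument runs as follows.

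\begin{enumerate}
\item[\textbf{Step 1.}] Under \eqref{eq:fi}, a fine discretization $R$ of $X$ is predicted almost as well by its own past as by the past of $X$. In other words, the transfer entropy $I(R_0;X_{<0}\mid R_{<0})$ of \citet{schreiber} is small.

\item[\textbf{Step 2.}] We look for noise $\Xi$, independent of the past, such that $H(R_0\mid R_{<0},\Xi)$ is small. Fano's inequality applied to a maximal coupling is not enough, because its bound grows with the alphabet of $R$. The Poisson representation of \citet{lielgamal} gives a bound that does not depend on the alphabet.

\item[\textbf{Step 3.}] We realize $\Xi$ as a function of the data, using the randomness that remains in $X_0$ once $R_0$ is known. We then encode $\Xi$ in one uniform variable whose leading digits nearly agree with those of any prescribed innovation.

\item[\textbf{Step 4.}] Baire's theorem treats all levels of discretization at once. Category proofs of factor theorems are familiar in ergodic theory; see \citet{burton}.
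\end{enumerate}

The order in Theorem~\ref{thm:order} works differently. It cuts $[0,1]$ into countably many classes, which are spread over the interval at finer and finer scales. When two nearby trajectories driven by the same residuals land in a class of level $j$, their distance typically shrinks by a factor of order $2^{-2^j}$. This happens with probability of order $j^{-2}$. These rare contractions outweigh any fixed rate of expansion, so the order need not depend on the model.

\section{Preliminary Lemmas}

Lemmas~\ref{lma:1}--\ref{lma:3} are proved in Appendices~\ref{app:1}--\ref{app:3}. We first recall two groups of standard facts.

\begin{enumerate}
\item Let $F$ be the conditional distribution function of a real variable $W$ given a $\sigma$-algebra $\mathcal{G}$, and let $U$ be uniform and independent of $(W,\mathcal{G})$. Then \eqref{eq:bt} is uniform and independent of $\mathcal{G}$, and applying the conditional quantile function to it returns $W$ \citep{brockwell,rusch}. We call it the \emph{Brockwell transform of $W$ given $\mathcal{G}$}. It does not involve $U$ when $F$ is continuous. Variables in other Borel spaces are first embedded in $\mathbb{R}$.

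\item For a finite-valued series $P$ and any series $W$, put
\[
h(P\mid W)\coloneqq H(P_0\mid P_{<0},W)=\lim_{n\to\infty}\tfrac1nH(P_1^n\mid W).
\]
Define $h(X\mid W)$ as the supremum of $h(P\mid W)$ over the finite codings $P$ of $X$. For finite-valued $P$ and $R$,
\begin{gather}
h(P,R\mid W)=h(P\mid W)+h(R\mid P,W),\label{eq:chain}\\
h(X\mid W)=\lim_k h([X]_k\mid W),\qquad h(P\mid W)=\lim_k h(P\mid [W]_k).\label{eq:lim}
\end{gather}
The conditional entropy of a finite-valued variable, and mutual information, both converge along increasing sequences of $\sigma$-algebras. See \citet{glasner} and \citet{gray}.
\end{enumerate}

The first lemma describes what losslessness means. Claim~2 says that $Z$ and $X$ have the same mutual information rate with every finite-valued series. Claim~3 is close to classical results on independence and additive entropy \citep{berg,gtw}, and we give a direct proof for innovations.

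\begin{lemma}\label{lma:1}
Let $Z$ be an innovation of $X$.
\begin{enumerate}
\item For every finite causal coding $P$ of $X$,
\[
h(P\mid Z)=H(P_0\mid P_{<0},Z_{\le0})=\lim_m H(P_0\mid P_{<0},[Z_{\le0}]_m)=\lim_n\tfrac1nH(P_1^n\mid Z_1^n).
\]
\item $Z$ is lossless if and only if $h(R\mid Z)=h(R\mid X)$ for every finite-valued series $R$.
\item $Z$ is faithful if and only if it is lossless and $X$ is purely nondeterministic.
\item If $Z$ is lossless, then for every $\epsilon>0$ there is a causal coding $B$ of $X$ with values in $\{0,1\}$ such that $\PP(B_0=1)<\epsilon$ and $X_0$ is a function of $(Z_{\le0},B_{\le0})$.
\end{enumerate}
\end{lemma}

The construction in the next lemma is due to \citet{lielgamal}, and the law of the selected index is studied by \citet{lianantharam}. We need a bound that vanishes with the divergence.

Let $\Xi=(\tau_i,\upsilon_i)_{i\ge1}$ consist of the arrival times $\tau_1<\tau_2<\cdots$ of a rate-one Poisson process and independent uniform marks $\upsilon_i$. Given probability vectors $p\ll q$ on a finite ordered set, put $r=p/q$ and let $\xi_i$ be the $\upsilon_i$-quantile of $q$. Let $K$ be the index that minimizes $\tau_i/r(\xi_i)$. Observe that the \emph{proposals} $\xi_i$ depend on $(q,\Xi)$ alone.

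\begin{lemma}\label{lma:2}
\begin{enumerate}
\item The variable $\xi_K$ has law $p$, and $\EE\log K\le D+\sqrt{2D}$, where $D=\sum_a p(a)\log r(a)$.
\item For positive integer-valued random variables $K$, both $H(K)$ and $\PP(K\ne1)$ tend to zero as $\EE\log K\to0$.
\end{enumerate}
\end{lemma}

The last lemma concerns the explicit order. For $j\ge1$ and $x\in[0,1]$, let
\[
N_j=2^{2^j},\qquad m_j=\left\lceil\frac{N_j}{(j+1)^2}\right\rceil,\qquad w_j=\frac{m_j}{N_j},\qquad u_j(x)=\big\lfloor N_j\{N_jx\}\big\rfloor,
\]
and set $N_0=m_0=w_0=1$ and $u_0=0$. The $u_j$ are disjoint blocks of binary digits. Under Lebesgue measure they are independent, and $u_j<m_j$ has probability $w_j$. Since $\sum_jw_j<\infty$, the index
\[
J(x)\coloneqq\max\{j\ge0:u_j(x)<m_j\}
\]
is finite almost everywhere. Define
\begin{equation}\label{eq:ell}
\ell(x)\coloneqq\sum_{j<J(x)}m_j+u_{J(x)}(x),
\end{equation}
with $\ell=0$ on the exceptional null set. We order $[0,1]$ by the value of $x+\ell(x)$.

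Consider a jointly measurable family of probability densities $f(\cdot\mid s)$ on $[0,1]$, indexed by $s\in[0,1]^d$. Assume that, for some $c>0$ and $L<\infty$,
\begin{equation}\label{eq:reg}
f\ge c,\qquad \operatorname{var}\big(f(\cdot\mid s)-f(\cdot\mid s')\big)\le L\lVert s-s'\rVert_\infty\quad\text{for all }s,s'.
\end{equation}
Here $\operatorname{var}(g)$ is the total variation of the function $g$, which equals $\int_0^1|g'|$ for smooth $g$. Condition \eqref{eq:reg} holds whenever $f$ is positive and $C^2$ on $[0,1]^{d+1}$. Let $G_s$ be the distribution function of $x+\ell(x)$ under $f(x\mid s)\,dx$, and let $Q(s,z)\coloneqq\{G_s^{-1}(z)\}$ be the fractional part of its $z$-quantile.

\begin{lemma}\label{lma:3}
Assume \eqref{eq:reg}. Let $U$ be uniform, and put $W=Q(s,U)$, $W'=Q(s',U)$ and $\delta=\lVert s-s'\rVert_\infty$. There is a constant $C\ge1$, depending only on $c$ and $L$, such that the following hold.
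\begin{enumerate}
\item $\EE|W-W'|\le C\delta$.
\item If $j\ge1$ and $\delta\le1/(CN_j)$, then $\PP(|W-W'|\le C\delta/N_j)\ge w_j/C$.
\item For each $\epsilon>0$ there is $z_\epsilon>0$ such that $\PP(|W-W'|\le\epsilon)\ge z_\epsilon$ for all $s,s'$.
\end{enumerate}
\end{lemma}

\section{Main Results and their Corollaries}

Call a series $X$ \emph{approximately lumpable} if, for every $k$ and every $\epsilon>0$, there is a finite causal coding $R$ of $X$ such that
\[
R_0\text{ determines }[X_0]_k\qquad\text{and}\qquad I(R_0;X_{<0}\mid R_{<0})<\epsilon .
\]
Let $\mathcal{U}$ be the set of functions $\zeta$ of $X_{\le0}$ that are uniform on $(0,1)$ and independent of $X_{<0}$, equipped with the $L^1$ metric. We identify $\zeta$ with the causal coding $Z$ for which $Z_0=\zeta$. Thus $\mathcal{U}$ contains every innovation.

\begin{theorem}\label{thm:main}
For a non-atomic series $X$, the following are equivalent.
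\begin{enumerate}
\item[(i)] $X$ is approximately lumpable.
\item[(ii)] The lossless innovations of $X$ form a dense $G_\delta$ subset of $\mathcal{U}$.
\item[(iii)] $X$ has a lossless innovation.
\item[(iv)] For every $\epsilon>0$ there are an innovation $Z$ and a causal coding $B$ with values in $\{0,1\}$ such that $\PP(B_0=1)<\epsilon$ and $X_0$ is a function of $(Z_{\le0},B_{\le0})$.
\end{enumerate}
All four statements hold if $I(X_0;X_{<0})<\infty$.
\end{theorem}

\begin{remark}
By (ii), an arbitrarily small change in $L^1$ makes the Brockwell residuals lossless. The sequence $B$ in (iv) cannot always be omitted. Indeed, the process of \citet{kalikow} is finite-valued, purely nondeterministic and not Bernoulli, so it is not a coding of any i.i.d.\ sequence \citep{ornstein}. Adjoining independent uniform variables makes it a non-atomic series of finite information.
\end{remark}

\begin{proof}
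\textbf{Step 1. The lossless innovations form a $G_\delta$ set.}
The set $\mathcal{U}$ is closed in $L^1$, hence complete. It is nonempty because it contains the Brockwell transform of $X_0$ given $X_{<0}$. For $k\ge1$, let $\mathcal{O}_k$ consist of those $\zeta\in\mathcal{U}$ for which some finite causal coding $R$ satisfies
\[
R_0\text{ determines }[X_0]_k\qquad\text{and}\qquad H(R_0\mid R_{<0},\zeta)<1/k .
\]
If $\zeta'\to\zeta$ in $\mathcal{U}$, then $\PP([\zeta']_m\ne[\zeta]_m)\to0$ for each $m$. By Fano's inequality, $H(R_0\mid R_{<0},[\zeta]_m)$ is therefore continuous in $\zeta$. Its infimum over $m$ is $H(R_0\mid R_{<0},\zeta)$, so $\mathcal{O}_k$ is open.

Let $\zeta\in\bigcap_k\mathcal{O}_k$. For $j\le k$, and with $R$ as in the definition of $\mathcal{O}_k$, both $H([X_0]_j\mid X_{<0},\zeta)$ and $h([X]_j\mid Z)$ are at most $H(R_0\mid R_{<0},\zeta)<1/k$. Hence both vanish for every $j$. The first fact makes $Z$ an innovation, and the second makes it lossless by \eqref{eq:lim}.

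Conversely, let $Z$ be any innovation, and put $P=[X]_k$ and $R=(P,[Z]_m)$. Since $Z_0\ind X_{<0}$,
\begin{equation}\label{eq:conv}
\begin{split}
I(R_0;X_{<0}\mid R_{<0})&\le I(R_0;X_{<0}\mid R_{<0},Z_0)\\
&\le H(R_0\mid R_{<0},Z_0)\le H(P_0\mid P_{<0},[Z_{\le0}]_m).
\end{split}
\end{equation}
By Claim~1 of Lemma~\ref{lma:1}, the last term tends to $h(P\mid Z)\le h(X\mid Z)$ as $m\to\infty$. So a lossless innovation belongs to every $\mathcal{O}_k$, and $\bigcap_k\mathcal{O}_k$ is exactly the set of lossless innovations.

\medskip\noindent\textbf{Step 2. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i).}
The first holds because $\mathcal{U}\ne\varnothing$, and the second is Claim~4 of Lemma~\ref{lma:1}. Under (iv), the chain rule \eqref{eq:chain} gives $h(X\mid Z)\le h(B\mid Z)\le H(B_0)$, which can be made arbitrarily small. Then \eqref{eq:conv} gives (i).

\medskip\noindent\textbf{Step 3. The implication (i)$\Rightarrow$(ii).}
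By Baire's theorem, it suffices to show that each $\mathcal{O}_k$ is dense. Fix $\zeta\in\mathcal{U}$, $m\ge1$ and $\eta>0$, and put $A=\lfloor2^m\zeta\rfloor$. By Claim~2 of Lemma~\ref{lma:2}, choose $\Delta>0$ so small that
\begin{equation}\label{eq:small}
\EE\log K\le\Delta+\sqrt{2\Delta}\quad\Longrightarrow\quad H(K)<1/k\ \text{ and }\ \PP(K\ne1)<\eta .
\end{equation}
Choose $j\ge k$ so large that some function of $[X_{\le0}]_j$ differs from $A$ with probability less than $\eta$. By (i), there is a finite causal coding $R$ such that $R_0$ determines $[X_0]_j$ and $I(R_0;X_{<0}\mid R_{<0})<\Delta$. In particular, some function $\alpha$ with values in $\{0,\dots,2^m-1\}$ satisfies
\begin{equation}\label{eq:alpha}
\PP\big(\alpha(R_{<0},R_0)\ne A\big)<\eta .
\end{equation}

Consider the random probability vectors
\[
p=\PP(R_0\in\cdot\mid X_{<0}),\qquad q=\PP(R_0\in\cdot\mid R_{<0}).
\]
Almost surely $p\ll q$, and their expected divergence is $I(R_0;X_{<0}\mid R_{<0})$. On an auxiliary space, take $\Xi$ independent of $X_{<0}$ and apply Lemma~\ref{lma:2} conditionally on $X_{<0}$. Then $(X_{<0},\xi_K)$ has the law of $(X_{<0},R_0)$, and Jensen's inequality gives $\EE\log K\le\Delta+\sqrt{2\Delta}$.

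We now transfer $\Xi$ to the original space. Since $R_0$ is finite-valued, the conditional law of $X_0$ given $(X_{<0},R_0)$ is still non-atomic. The Brockwell transform $V$ of $X_0$ given $(X_{<0},R_0)$ is therefore a function of $X_{\le0}$ that is uniform and independent of $(X_{<0},R_0)$. Every probability kernel into a standard Borel space can be sampled measurably from one uniform variable \citep[Lemma~4.22]{kallenberg}. Take the conditional law of $\Xi$ given $(X_{<0},\xi_K)$, evaluate it at $(X_{<0},R_0)$, and sample from it using $V$. This produces a function $\Xi$ of $X_{\le0}$ such that $(X_{<0},R_0,\Xi)$ has the law of the auxiliary triple $(X_{<0},\xi_K,\Xi)$. In particular,
\[
\Xi\ind X_{<0}\qquad\text{and}\qquad R_0=\xi_K .
\]
The proposals $\xi_i$ are functions of $(R_{<0},\Xi)$. Thus \eqref{eq:small} yields
\begin{equation}\label{eq:HK}
H(R_0\mid R_{<0},\Xi)\le H(K)<1/k .
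\end{equation}
By \eqref{eq:small} and \eqref{eq:alpha}, the variable $A'\coloneqq\alpha(R_{<0},\xi_1)$ satisfies $\PP(A'\ne A)<2\eta$.

It remains to encode $\Xi$ in an element of $\mathcal{U}$ close to $\zeta$. Let $e$ be a Borel injection of the state space of $\Xi$ into $(0,1)$, and let $\zeta'$ be the Brockwell transform of $A'+e(\Xi)$ given $R_{<0}$. The variable $A'$ is a function of $(R_{<0},\Xi)$, and $\Xi$ has a non-atomic law and is independent of $X_{<0}$. So the conditional law of $A'+e(\Xi)$ given $X_{<0}$ is non-atomic and depends only on $R_{<0}$. It follows that $\zeta'\in\mathcal{U}$. Moreover, $(R_{<0},\zeta')$ determines $A'+e(\Xi)$ and hence $\Xi$. By \eqref{eq:HK}, $\zeta'\in\mathcal{O}_k$.

On the event $\{A'=a\}$, the variable $\zeta'$ lies between $\PP(A'<a\mid R_{<0})$ and $\PP(A'\le a\mid R_{<0})$. Since $A$ is uniform and independent of $R_{<0}$, these two numbers differ from $2^{-m}a$ and $2^{-m}(a+1)$ by at most $\PP(A'\ne A\mid R_{<0})$. Therefore
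\[
|\zeta'-\zeta|\le2^{-m}+\PP(A'\ne A\mid R_{<0})+\mathbb{I}_{\{A'\ne A\}},
\]
and $\EE|\zeta'-\zeta|\le2^{-m}+4\eta$. As $m$ and $\eta$ were arbitrary, $\mathcal{O}_k$ is dense.

\medskip\noindent\textbf{Step 4. Finite information implies (i).}
For $R=[X]_j$,
\[
I(R_0;X_{<0}\mid R_{<0})=I(R_0;X_{<0})-I(R_0;R_{<0})\le I(X_0;X_{<0})-I(R_0;R_{<0}).
\]
As $j\to\infty$, the term $I(R_0;R_{<0})$ increases to the finite number $I(X_0;X_{<0})$. So the right-hand side tends to zero.
\end{proof}

\begin{corollary}\label{cor:one}
A non-atomic series has a faithful innovation if and only if it is purely nondeterministic and approximately lumpable. In particular, a non-atomic series of finite information has a faithful innovation if and only if it is purely nondeterministic.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Claim~3 of Lemma~\ref{lma:1}.
\end{proof}

\begin{corollary}\label{cor:two}
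Let $X$ and $Y$ be purely nondeterministic series of finite information, whose conditional laws may have arbitrary atoms. Let $U$ and $V$ be i.i.d.\ uniform sequences such that $U$, $V$ and $(X,Y)$ are mutually independent. There are innovations $Z_X$ of $(X,U)$ and $Z_Y$ of $(Y,V)$, each defined from the corresponding marginal law alone, such that for every stationary joint law of $(X,Y)$:
\begin{enumerate}
\item $X\ind Y$ if and only if $Z_X\ind Z_Y$;
\item $h(R\mid Z_X)=h(R\mid X)$ for every finite coding $R$ of $Y$.
\end{enumerate}
\end{corollary}

\begin{proof}
The series $(X,U)$ is non-atomic, and its information \eqref{eq:fi} equals that of $X$. It is purely nondeterministic, because for bounded $\varphi$ and $\psi$,
\[
\EE[\varphi(X)\psi(U)\mid X_{\le n},U_{\le n}]=\EE[\varphi(X)\mid X_{\le n}]\,\EE[\psi(U)\mid U_{\le n}]
\]
tends to a constant as $n\to-\infty$. The same applies to $(Y,V)$. Choose faithful innovations $Z_X$ and $Z_Y$ by Corollary~\ref{cor:one}.

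If $X\ind Y$, then $(X,U)\ind(Y,V)$, and so $Z_X\ind Z_Y$. If $Z_X\ind Z_Y$, faithfulness gives first $(X,U)\ind Z_Y$ and then $(X,U)\ind(Y,V)$. Finally, Claims~2 and~3 of Lemma~\ref{lma:1} give $h(R\mid Z_X)=h(R\mid X,U)=h(R\mid X)$.
\end{proof}

The order supplied by Theorem~\ref{thm:main} is not explicit, and it depends on the past and on the law of the series. We do not know whether the dependence on the past can always be removed under \eqref{eq:fi}. For Markov chains satisfying \eqref{eq:reg}, both dependences can be removed, and the conclusion is stronger.

\begin{theorem}\label{thm:order}
Let $\ell$ be the function \eqref{eq:ell}. Let $d\ge1$, and let $X$ be a stationary Markov chain of order $d$ on $[0,1]$ whose transition density satisfies \eqref{eq:reg}. Let $Z$ be the Brockwell residuals of the series $X_n+\ell(X_n)$. Then there are functions $\varphi_n$ and constants $C'<\infty$ and $\beta<1$, depending on the chain, such that
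\[
\EE\big|X_0-\varphi_n(Z_{-nd+1},\dots,Z_0)\big|\le C'\beta^n\qquad\text{for all }n\ge1 .
\]
Consequently $X_0$ is a function of $Z_{\le0}$, and $Z\ind Y$ is equivalent to $X\ind Y$ for every random element $Y$.
\end{theorem}

\begin{proof}
With $S_n=(X_n,\dots,X_{n-d+1})$, we have $X_n=Q(S_{n-1},Z_n)$. Run this recursion from two fixed initial states, using the same i.i.d.\ uniform inputs. Let $\delta_n$ be the maximum-norm distance between the two states after $n$ steps. We may assume that $\delta_0>0$.

The distance $\delta_{n+1}$ is at most the maximum of $\delta_n$ and the distance between the two new values. Claim~1 of Lemma~\ref{lma:3} therefore gives $\EE\delta_d\le M\delta_0$, where $M=(1+C)^d$.

Put $b=\log(N_j/C)$ and $\kappa=(w_j/C)^d$. Since $\log N_j=2^j\log2$ and $w_j\ge(j+1)^{-2}$, we can fix $j$ so large that $b\ge1$ and $\kappa b\ge4M$. Set $\theta=1/b$ and $\delta_\star=1/(CN_j)$. We distinguish two cases.

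\begin{itemize}
\item[\textbf{Case (i):}] $\delta_0\le\delta_\star$. Apply Claim~2 of Lemma~\ref{lma:3} at $d$ successive steps. A successful step does not increase the distance, so the claim applies again at the next one. With probability at least $\kappa$, all $d$ steps succeed. Then $\rho\coloneqq\delta_d/\delta_0\le e^{-b}$, and $\rho^\theta\le1/2$. In any event $\rho^\theta\le1+\theta\rho$. Hence
\[
\EE\rho^\theta\le1+\frac Mb-\frac\kappa2\le1-\frac\kappa4 .
\]

\item[\textbf{Case (ii):}] $\delta_0>\delta_\star$. By Claim~3 of Lemma~\ref{lma:3} with $\epsilon=\delta_\star/2$, we have $\delta_d\le\delta_\star/2$ with probability at least $z_\epsilon^d$.
\end{itemize}

Let $v(\delta)=\min(1,\delta/\delta_\star)^\theta$. The two cases give $\EE v(\delta_d)\le\beta v(\delta_0)$, with a constant $\beta<1$ that does not depend on the initial states. Since $\delta\le v(\delta)$ on $[0,1]$, iteration yields $\EE\delta_{nd}\le\beta^n$.

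Now start one trajectory at time $-nd$ from $S_{-nd}$, which is independent of the later residuals, and the other from the origin. The value of the second trajectory at time $0$ is the required $\varphi_n(Z_{-nd+1},\dots,Z_0)$.
\end{proof}

\begin{remark}
The usual order of $[0,1]$ fails within this class. For an integer $k\ge1$, take
\[
f(x\mid s)=1+(x-\tfrac12)\sin(2\pi ks).
\]
The stationary law is uniform. The derivative in $s$ of the ordinary conditional quantile, at a point where that quantile equals $x$, is $\pi kx(1-x)\cos(2\pi ks)/f(x\mid s)$. The stationary mean of the logarithm of its absolute value is $\lambda=\log k+\text{const}$, which is positive for large $k$.

The classical Jacobian bound for entropy now applies. Let $Z$ be the ordinary residuals and $P_n=\lfloor4kX_n\rfloor$. Given $Z_1^n$, the values $P_0^{n-1}$ confine $X_0$ to an interval $\Gamma$ on which $X_0\mapsto X_n$ is monotone, so that $\int_\Gamma|dX_n/dX_0|\le1$. Jensen's inequality gives
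\[
H(P_0^{n-1}\mid Z_1^n)=\EE\log(1/|\Gamma|)\ge n\lambda .
\]
By Lemma~\ref{lma:1}, the ordinary residuals are neither lossless nor faithful.
\end{remark}

Finally, we show that \eqref{eq:fi} cannot be replaced by a slightly weaker moment condition, or by a strong mixing assumption. The second construction is modelled on the non-standard filtrations of \citet{vershik}.

\begin{theorem}\label{thm:sharp}
There are non-atomic, purely nondeterministic series of each of the following kinds that have no lossless innovation, and hence no faithful one.
\begin{enumerate}
\item The conditional law of $X_0$ given $X_{<0}$ has a density with respect to the law of $X_0$, and its value $\varrho$ at $X_0$ satisfies $\EE(\log^+\varrho)^\theta<\infty$ for every $\theta\in(0,1)$. (The case $\theta=1$ is \eqref{eq:fi}.)
\item $X$ is a $1$-dependent Markov chain, and $h(X\mid Z)=\infty$ for every innovation $Z$.
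\end{enumerate}
\end{theorem}

\begin{proof}
In both examples, $U$ is an independent i.i.d.\ uniform sequence, included to make the series non-atomic.

\medskip\noindent\textbf{First example.}
Let $(\omega_0(i))_{i\in\mathbb{Z}}$ and $(e_n)_{n\in\mathbb{Z}}$ be independent fair bits. Define $\omega_n$ for all $n\in\mathbb{Z}$ by $\omega_n(i)=\omega_{n-1}(i+e_n)$. Each $\omega_n$ is again a sequence of fair bits, independent of $(e_m)_{m\in\mathbb{Z}}$. Independently, let $D_n$ be i.i.d.\ positive integers with $\PP(D_n\ge i)=1/i$. Put
\[
X_n=\big(e_n,\,D_n,\,\omega_n(1),\dots,\omega_n(D_n),\,U_n\big).
\]
The density $\varrho$ is at most the reciprocal of the probability of the discrete part of $X_0$. Thus $\varrho\le2^{D_0+1}D_0(D_0+1)$, which gives the moment condition.

Let $\mathcal{G}_n$ be generated by $\omega_n$ and $(e_m,D_m,U_m)_{m\le n}$, so that $\mathcal{G}_n\supseteq\sigma(X_{\le n})$. For a bounded function $\psi$ of $X_{>0}$, we have $\EE[\psi\mid\mathcal{G}_0]=\varphi(\omega_0)$ for some $\varphi$. Then
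\[
\EE[\psi\mid\mathcal{G}_{-n}]=\Big(\big(\tfrac{1+T}{2}\big)^n\varphi\Big)(\omega_{-n}),
\]
where $T$ is the unitary operator of the shift on fair bits. By the spectral theorem and the ergodicity of that shift, this tends to a constant in $L^2$. By stationarity and approximation, $X$ is purely nondeterministic.

By the Borel--Cantelli lemma, $D_{-n}\ge2n$ for infinitely many $n\ge1$. So $X_{\le0}$ determines $\omega_0(i)$ for all $i\ge1$. For $P_n=(e_n,\omega_n(1))$, it follows that
\[
H(P_1^n\mid X_{\le0})=n\log2,\qquad H(P_1^n)=\Big(n+\frac{n+1}2\Big)\log2 .
\]
Every innovation satisfies $Z_1^n\ind X_{\le0}$, and hence
\[
H(P_1^n\mid Z_1^n)\ge I(P_1^n;X_{\le0}\mid Z_1^n)\ge I(P_1^n;X_{\le0})\ge\frac n2\log2 .
\]
Claim~1 of Lemma~\ref{lma:1} gives $h(X\mid Z)\ge\frac12\log2$.

\medskip\noindent\textbf{Second example.}
For $k\ge1$, let $\mathbb{K}_k$ be the field with $N_k$ elements. Let the points $V^k_n=(x^k_n,y^k_n)$ be independent and uniform on $\mathbb{K}_k^2$. Since $N_{k+1}^2=N_k^4$, we may index the polynomials over $\mathbb{K}_k$ of degree at most $4$ with zero constant term bijectively as $g_v$, $v\in\mathbb{K}_{k+1}^2$. Put
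\[
c^k_n=y^k_{n+1}-g_{V^{k+1}_n}(x^k_{n+1}),\qquad X_n=\big(U_n,(V^k_n,c^k_n)_{k\ge1}\big).
\]
The series is $1$-dependent, hence purely nondeterministic. Given $X_{\le n}$, the points $V^k_{n+1}$, $k\ge1$, are independent, and $V^k_{n+1}$ is uniform on the graph $\Gamma^k_n$ of $g_{V^{k+1}_n}+c^k_n$. The remaining coordinates of $X_{n+1}$ are independent of these points and of $X_{\le n}$. So $X$ is a Markov chain.

Let $Z$ be an innovation, so that $X_n=\Psi(X_{<n},Z_n)$ for some $\Psi$. Take two independent pasts $X_{\le0}$ and $\widetilde X_{\le0}$. Continue both by this recursion, with the same independent sequence $Z_{>0}$. Given the joint past, the next value of either copy has its usual conditional law.

Call $(k,t)$ a \emph{merger} if $V^k_t=\widetilde V^k_t$ and either $t=0$, or $t\ge1$ and $V^{k+1}_{t-1}\ne\widetilde V^{k+1}_{t-1}$. The mergers at time $0$ are independent events of probabilities $N_k^{-2}$. For $t\ge1$, a merger forces $V^k_t$ into $\Gamma^k_{t-1}\cap\widetilde\Gamma^k_{t-1}$. This set is determined by the joint past, and it has at most four points because the two polynomials differ. Conditioning successively on the joint past, we see that any prescribed finite set of pairs $(k,t)$ consists of mergers with probability at most the product of the corresponding numbers $4/N_k$.

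Fix $j$ and put $P=V^j$. If $P_t=\widetilde P_t$, then the diagonal $\{(j+i,t-i):0\le i\le t\}$ contains a merger. These diagonals are disjoint for $t=1,\dots,n$, so a union bound gives
\[
\PP\big(P_1^n=\widetilde P_1^n\big)\le\Big(\sum_{k\ge j}\frac4{N_k}\Big)^n .
\]
The two blocks are conditionally i.i.d.\ given $Z_1^n$. By Jensen's inequality,
\[
H(P_1^n\mid Z_1^n)\ge-\log\PP\big(P_1^n=\widetilde P_1^n\big).
\]
Claim~1 of Lemma~\ref{lma:1} now gives $h(X\mid Z)\ge-\log\sum_{k\ge j}4/N_k$, which tends to infinity with $j$.
\end{proof}

\begin{appendices}

\section{Proof of Lemma~\ref{lma:1}}\label{app:1}

\begin{proof}
\textbf{Claim 1.} By \eqref{eq:inn} and induction, $Z_{>n}$ is independent of $X_{\le n}$, which determines $(P_{\le n},Z_{\le n})$. This gives the first equality, and martingale convergence gives the second. For the same reason,
\[
H(P_1^n\mid Z_1^n)=\sum_{t=1}^nH(P_t\mid P_1^{t-1},Z_1^t).
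\]
By stationarity, the summands decrease to $H(P_0\mid P_{<0},Z_{\le0})$.

\medskip\noindent\textbf{Claim 2.} Since $Z$ is a function of $X$, we have $h(R\mid X)\le h(R\mid Z)$. By \eqref{eq:chain},
\[
h(R\mid Z)\le h([X]_k\mid Z)+h(R\mid[X]_k).
\]
If $Z$ is lossless, the right-hand side tends to $h(R\mid X)$. For the converse, take $R=[X]_k$.

\medskip\noindent\textbf{Claim 3.} Suppose first that $Z$ is lossless, $X$ is purely nondeterministic and $Y\ind Z$. For $P=[X]_k$ and $A=[Z]_m$,
\begin{align*}
H(A_0)=h(A\mid Y)&\le h(P,A\mid Y)\\
&=H(A_0\mid P_{<0},A_{<0},Y)+H(P_0\mid P_{<0},A_{\le0},Y).
\end{align*}
Therefore
\[
I(A_0;P_{<0},A_{<0},Y)\le H(P_0\mid P_{<0},A_{\le0}).
\]
The left-hand side is nondecreasing in $m$, while the right-hand side tends to $h(P\mid Z)=0$. So the left-hand side vanishes for all $m$ and $k$, that is, $Z_0\ind(X_{<0},Y)$. By stationarity and induction, $Z_{>n}\ind(X_{\le n},Y)$ for every $n$.

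Every bounded function $\psi$ of $X$ is a function of $(X_{\le n},Z_{>n})$. Hence
\[
\EE[\psi\mid X_{\le n},Y]=\EE[\psi\mid X_{\le n}],
\]
and this tends to $\EE\psi$ in $L^1$ as $n\to-\infty$. Thus $\EE[\psi\mid Y]=\EE\psi$, which proves that $X\ind Y$.

Conversely, suppose that $Z$ is faithful. The $\sigma$-algebra $\bigcap_n\sigma(X_{\le n})$ is shift invariant and independent of $Z$. The shifts of the indicator of any of its events therefore form a series independent of $Z$. By faithfulness the event is independent of itself, so $X$ is purely nondeterministic.

Next, let $P$ be a finite coding of $X$. Let $Y_n$ be the Brockwell transform of $P_n$ given $(P_{<n},Z)$, computed with fresh i.i.d.\ randomizers $U_n$. Then $Y_n$ is independent of $(P_{<n},Z,U_{<n})$, which determines $Y_{<n}$. So $Y$ is i.i.d.\ and independent of $Z$, and faithfulness gives $Y\ind X$. Since $(P_{<0},Z,Y_0)$ determines $P_0$,
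\[
h(P\mid Z)=H(P_0\mid P_{<0},Z)=H(P_0\mid P_{<0},Z,Y_0)=0 .
\]

\medskip\noindent\textbf{Claim 4.} Choose $\nu:(0,1)\to\{0,1,2,\dots\}$ such that $\PP(\nu(Z_0)=j)>0$ for every $j\ge1$ and $\PP(\nu(Z_0)\ne0)<\epsilon$. Write $b_j(x)$ for the $j$th digit of $x$, with $b_0=0$, and put $B_n=b_{\nu(Z_n)}(X_{n-1})$. By losslessness, Claim~1 and the independence of $Z_1$ and $X_{\le0}$,
\[
0=H(B_1\mid B_{\le0},Z_{\le1})=\sum_{j\ge1}\PP(\nu(Z_1)=j)\,H\big(b_j(X_0)\mid B_{\le0},Z_{\le0}\big).
\]
So every digit of $X_0$ is a function of $(B_{\le0},Z_{\le0})$.
\end{proof}

\section{Proof of Lemma~\ref{lma:2}}\label{app:2}

\begin{proof}
Discard the symbols $a$ with $q(a)=0$. The arrivals with $\xi_i=a$ form independent Poisson processes of rates $q(a)$. The first arrival time of $a$, divided by $r(a)$, is exponential with rate $p(a)$. So the minimum $\Theta$ of these ratios is standard exponential, and the minimizing symbol $\xi_K$ has law $p$ and is independent of $\Theta$.

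Given $\Theta=t$ and $\xi_K=a$, we have $\tau_K=tr(a)$. The arrivals of any other symbol $a'$ then form a Poisson process of rate $q(a')$ on $(tr(a'),\infty)$. Put $\epsilon=\sum_{a'}(q(a')-p(a'))^+$. Counting the arrivals before $\tau_K$ and averaging over $t$ gives
\[
\EE[K\mid\xi_K=a]=1+\sum_{a'}q(a')\big(r(a)-r(a')\big)^+\le\max(1,r(a))+\epsilon .
\]
By Jensen's inequality, $\EE\log K\le\sum_ap(a)\log^+r(a)+\epsilon$. Moreover,
\[
\sum_ap(a)\log^+r(a)=D+\sum_{a:\,0<r(a)<1}p(a)\log\frac1{r(a)}\le D+\epsilon,
\]
because $\log x\le x-1$. Pinsker's inequality $\epsilon\le\sqrt{D/2}$ completes the proof of Claim~1.

For Claim~2, Markov's inequality gives $\PP(K\ne1)\le\EE\log K/\log2$. For every $s>1$, Gibbs' inequality gives
\[
H(K)\le s\,\EE\log K+\log\sum_{i\ge1}i^{-s}.
\]
Let $\EE\log K\to0$ and then $s\to\infty$.
\end{proof}

\section{Proof of Lemma~\ref{lma:3}}\label{app:3}

\begin{proof}
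We may assume that $\delta>0$. Every integer $i\ge0$ can be written uniquely as $\sum_{j'<j}m_{j'}+u$ with $0\le u<m_j$. We call $j$ the \emph{level} of $i$, so that there are $m_j$ integers of level $j$. Up to null sets, $\{\ell=i\}=\{J=j,\ u_j=u\}$. We first show that
\begin{equation}\label{eq:disc}
|G_s(y)-G_{s'}(y)|\le2L\delta/N_j\qquad\text{for }y\in[i,i+1],\ i\text{ of level }j .
\end{equation}

The function $g=f(\cdot\mid s)-f(\cdot\mid s')$ has integral zero and variation at most $L\delta$, so $|g|\le L\delta$. The difference $G_s(y)-G_{s'}(y)$ is the integral of $g$ over the union of $\Pi=\{\ell<i\}$ and a subset of $\{\ell=i\}$. The latter has measure at most $1/N_j$ and contributes at most $L\delta/N_j$. The set $\Pi$ is determined by $u_j,u_{j+1},\dots$, so it has period $1/N_j$. The function $\mathbb{I}_\Pi-|\Pi|$ thus has integral zero over each period, and
\[
\Big|\int_\Pi g\Big|=\Big|\int_0^1\big(\mathbb{I}_\Pi-|\Pi|\big)g\Big|\le\frac{\operatorname{var}(g)}{N_j}\le\frac{L\delta}{N_j}.
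\]
This proves \eqref{eq:disc}.

Put $T=G_s^{-1}(U)$ and $T'=G_{s'}^{-1}(U)$. Both have non-atomic laws. Say that $y$ \emph{separates} them if exactly one of them is at most $y$. This event has probability $|G_s(y)-G_{s'}(y)|$, and $|T-T'|$ is the length of the set of separating points.

\medskip\noindent\textbf{Claim 1.} Almost surely, $|W-W'|=|T-T'|$ unless an integer separates $T$ and $T'$. In that case $|W-W'|\le1$. By \eqref{eq:disc},
\[
\EE|W-W'|\le\int_0^\infty|G_s-G_{s'}|+\sum_{i\ge0}|G_s(i)-G_{s'}(i)|\le4L\delta\sum_{j\ge0}w_j .
\]

\medskip\noindent\textbf{Claim 2.} For $i$ of level $j\ge1$, with $u$ as above, the set $i+\{u_j=u\}$ consists, up to a null set, of $N_j$ intervals of length $N_j^{-2}$. Call these intervals \emph{cells}. As $i$ ranges over level $j$, we obtain $m_jN_j$ cells of total length $w_j$. With $\gamma=\prod_{k\ge1}(1-w_k)>0$, the set $\{J=j\}$ has measure at least $\gamma w_j$. So $T$ lies in a cell with probability at least $c\gamma w_j$.

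Let $\delta\le1/(CN_j)$. By \eqref{eq:disc}, the probability that an endpoint of some cell separates $T$ and $T'$ is at most
\[
2m_jN_j\cdot\frac{2L\delta}{N_j}\le\frac{4Lw_j}C .
\]
Let $\mathcal{E}$ be the event that $T$ and $T'$ lie in the same cell. Integrating \eqref{eq:disc} over the cells gives $\EE[\,|W-W'|\,\mathbb{I}_{\mathcal{E}}]\le2L\delta w_j/N_j$. By Markov's inequality,
\[
\PP\big(\mathcal{E},\ |W-W'|>C\delta/N_j\big)\le\frac{2Lw_j}C .
\]
Hence $\PP(|W-W'|\le C\delta/N_j)\ge(c\gamma-6L/C)w_j$. Claims~1 and~2 therefore hold with
\[
C=\max\Big\{1,\ 4L\sum_{j\ge0}w_j,\ \frac{6L+1}{c\gamma}\Big\}.
\]

\medskip\noindent\textbf{Claim 3.} Let $x_\star$ be the essential infimum of the set $\{\ell=0\}$, which has measure $\gamma>0$. We may assume that $x_\star+\epsilon<1$. Put
\[
z_\epsilon=c\,\big|\{\ell=0\}\cap[x_\star,x_\star+\epsilon]\big|>0 .
\]
For every $s$, we have $G_s(x_\star)=0$ and $G_s(x_\star+\epsilon)\ge z_\epsilon$. So both $W$ and $W'$ lie in $[x_\star,x_\star+\epsilon]$ whenever $U\le z_\epsilon$.
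\end{proof}

\end{appendices}

\end{document}
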